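\documentclass[12pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,times}

\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\y}{\bm{y}}
\newcommand{\e}{\bm{e}}
\newcommand{\x}{\bm{x}}
\newcommand{\I}{\bm{I}}
\newcommand{\bSi}{\bm{\Sigma}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\zero}{\bm{0}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\ka}{\kappa}
\newcommand{\ga}{\gamma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\cut}{cut}

\title{\bf The Computational Price of Outlier Robustness in Sandwich Mixtures: A Sharp Threshold}
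\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf \large Abstract}
\end{center}

A sandwich mixture of multivariate normals gives each coordinate its own latent scale. Hamura, Irie and Sugasawa showed that it rejects element-wise outliers when the scales are super heavy-tailed and take both signs. We ask what this robustness costs computationally. For every mixing distribution that is not exactly symmetric, we identify a critical condition number of the covariance matrix. Below it, the likelihood can be approximated in polynomial time, and a two-block Gibbs sampler converges at a rate free of the dimension. Above it, even an exponentially crude approximation is NP-hard. For the correlation-intact sandwich mixture with observations bounded by $\om$, the critical value is $1+\{2+o(1)\}/\log\om$, so hard instances exist arbitrarily close to independence. The critical value is infinite exactly when a log-concavity condition holds. The alternative $t$ and one-sided log-Pareto models satisfy this condition, and no likelihood-robust sandwich mixture does. On the other hand, we construct posterior-robust mixtures, arbitrarily close to the normal model, that are tractable up to any prescribed condition number.

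\bigskip\noindent
{\bf Key words}: Computational threshold; Data augmentation; Element-wise contamination; Log-concavity; Posterior robustness.

\section{Introduction}

In multivariate data, a single cell of an observation may be wrong while the other cells are reliable. A model that discards the bad cell and keeps the rest needs a latent variable for each cell. Because the cells are correlated, these variables are dependent a posteriori, and the likelihood of one $p$-dimensional observation becomes a $p$-dimensional integral. Whether this integral can be computed decides how far such models can be taken as $p$ grows.

In univariate models, complete rejection of outliers is obtained from super heavy tails \citep{D15,GDB20,HIS22}, and the latent scales cause little trouble because they are conditionally independent. For multivariate data, \citet{FD11} introduced the alternative $t$-distribution, which has one positive scale per coordinate, and handled the scales by Monte Carlo and variational methods. \citet{HIS25} found that heavy tails alone do not suffice in this setting: the scales must also be allowed to be negative. They proposed the correlation-intact sandwich mixture (CSM), proved its posterior robustness, and gave a sampler that combines a normal augmentation with slice sampling and Hamiltonian Monte Carlo. They also likened the computational problem to spike-and-slab variable selection. Several robust point estimators are known to be NP-hard \citep{B06}, and multimodality of heavy-tailed posteriors has been examined recently \citep{AGR26,AS26}. We know of no result, positive or negative, on the complexity of sandwich mixtures.

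We ask which sandwich mixtures can be computed in polynomial time, and whether any of them is robust. The answer depends on one number, the largest posterior variance $V$ of a single cell under the normal augmentation. Suppose that the eigenvalues of the covariance matrix lie in $[1,\ka]$. The model is tractable if $(1-1/\ka)V<1$. If $(1-1/\ka)V>1$ and the mixing distribution is not exactly symmetric, it is NP-hard. This criterion separates the three ingredients of the CSM. Super heavy tails need not cost anything. Negative scales, which robustness requires, always make the critical value of $\ka$ finite. The point mass at one brings it down to $1$. Replacing the point mass with an exponential tilt leads to robust models whose critical value is as large as we wish.

The closest results concern the Ising model, which corresponds to scales equal to $\pm1$. That model is tractable when the spectrum of its interaction matrix lies in an interval of length less than one \citep{BB19,EKZ22}. \citet{GKK24} proved that it is NP-hard for longer intervals, as conjectured by \citet{K24}. Our positive result uses the argument of \citet{BB19}; related decompositions give sufficient conditions for efficient posterior sampling in linear models \citep{MW24,BH24}. Our negative result, like those of \citet{S10} and \citet{GKK24}, encodes a maximum cut in blocks that have two phases. The new point is that the two results meet for general mixing distributions, although the model has no external field with which to tune the blocks. This allows us to classify all sandwich mixtures and to compare the classification with robustness.

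Section~\ref{sec:model} sets up the models and the augmentation. Section~\ref{sec:theory} states the threshold, evaluates it for the CSM, and relates it to robustness. Section~\ref{sec:tilt} gives the tractable robust mixtures, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Supplementary Materials, which follow the references.

\section{Sandwich Mixtures and Normal Augmentation}\label{sec:model}

\subsection{Sandwich mixtures}

Let $\pi$ be a probability distribution on $\mathbb{R}\setminus\{0\}$. The sandwich mixture with mixing distribution $\pi$ is
\begin{equation*}
\y_i=\bm{X}_i\bbe+\bm{T}_i\e_i,\qquad \e_i\sim\N_p(\zero,\bSi),\qquad \bm{T}_i=\diag(t_{i,1},\dots,t_{i,p}),\qquad t_{i,k}\sim\pi,
\end{equation*}
for $i=1,\dots,n$, where the $\e_i$ and $t_{i,k}$ are all independent and no row of $\bm{X}_i$ is zero. The CSM of \citet{HIS25} has
\begin{equation}\label{eq:csm}
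\pi=(1-\phi)\delta_{\{1\}}+\phi\,\pi_{\rm LP},\qquad
\pi_{\rm LP}(t)=\frac{\ga}{2|t|(1+\log|t|)^{1+\ga}}\quad(|t|>1),
\end{equation}
with $\phi\in(0,1)$ and $\ga>0$. We call $\pi$ {\it exactly symmetric} if $t$ and $-t$ have the same distribution. The distribution (\ref{eq:csm}) has symmetric tails, but it is not exactly symmetric because of its point mass.

Given the parameters, the observations can be treated one at a time. We therefore drop the index $i$ and replace $\y$ by its residual, so that $\bbe=\zero$. Write $s=1/t$, and define the measure
\begin{equation*}
\mu(B)=\E\big[\,|s|\,1\{s\in B\}\,\big].
\end{equation*}
If $\pi$ has a density, then $\mu$ has the density $\pi(1/s)/|s|$. The likelihood is
\begin{equation}\label{eq:like}
p(\y|\bSi)=\int \N_p\big((y_1s_1,\dots,y_ps_p)^\top\,\big|\,\zero,\bSi\big)\prod_{k=1}^p\mu(ds_k).
\end{equation}
We assume that every $y_k$ is non-zero. Sampling the scales is then equivalent to sampling the cleaned vector $\e$, because $t_k=y_k/e_k$.

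\subsection{Normal augmentation and the cell variance}

Rescale $(\y,\bSi)$ so that $\bSi\ge\I$. The augmentation in Section~4.2 of \citet{HIS25} writes
\begin{equation*}
\bth\sim\N_p(\zero,\bSi-\I),\qquad \e\,|\,\bth\sim\N_p(\bth,\I).
\end{equation*}
The cells are independent given $\bth$, so that
\begin{equation}\label{eq:aug}
p(\y|\bSi)=\E\Big[\prod_{k=1}^pf(y_k|\theta_k)\Big],\qquad f(y|\theta)=\int\N(ys|\theta,1)\,\mu(ds).
\end{equation}
Let $Q_{y,\theta}$ be the distribution of $e=ys$ when $s$ has the distribution $\N(ys|\theta,1)\mu(ds)/f(y|\theta)$. This is the posterior of one cleaned cell. We denote its variance by $v(y,\theta)$, and for $\om\in(0,\infty]$ we define
\begin{equation*}
V(\om)=\sup_{0<|y|\le\om}\ \sup_{\theta\in\mathbb{R}}v(y,\theta),\qquad V_0(\om)=\sup_{0<|y|\le\om}v(y,0).
\end{equation*}
Since $v(-y,-\theta)=v(y,\theta)$, it is enough to consider $y>0$.

\citet{HIS25} use $\bth$ to update the outlier indicators and the signs. Using it to update the whole scale gives the following {\it two-block sampler} for $p(\e|\y,\bSi)$.
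\begin{itemize}
\item Draw $\bth$ from $\N_p\big((\I-\bSi^{-1})\e,\ \I-\bSi^{-1}\big)$.
\item Draw $e_k$ from $Q_{y_k,\theta_k}$, independently for $k=1,\dots,p$.
\end{itemize}
Its {\it rate} is the norm of its transition operator on the mean-zero, square-integrable functions of $\e$. A rate of at most $\rho$ implies that, in stationarity, every lag-$j$ autocorrelation is at most $\rho^j$.

\section{Theory of Tractability for Sandwich Mixtures}\label{sec:theory}

\subsection{Tractability and robustness}

For $\om\in(0,\infty]$ and $\ka\in(1,\infty)$, let $\Ic(\om,\ka)$ be the class of all pairs $(\y,\bSi)$, in all dimensions $p$, such that
\begin{equation*}
0<|y_k|\le\om\quad(k=1,\dots,p),\qquad \I\le\bSi\le\ka\I.
\end{equation*}
Up to rescaling, $\Ic(\infty,\ka)$ restricts only the condition number of $\bSi$. The distribution $\pi$ and the constants $\om$ and $\ka$ are fixed as $p$ grows.

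\begin{df}\label{df:tract}
The model is tractable on $\Ic(\om,\ka)$ if a randomized algorithm, given a pair in this class and $\ep\in(0,1)$, returns $p(\y|\bSi)$ within a factor $1\pm\ep$ with probability at least $3/4$, at a cost polynomial in $p$, $1/\ep$ and $\max_k|\log|y_k||$. The cost counts real arithmetic operations and evaluations of the univariate integrals $f$ and $\partial f/\partial\theta$.
\end{df}

\begin{df}\label{df:hard}
The model is NP-hard on $\Ic(\om,\ka)$ if there is $c>0$ such that, given rational pairs $(\y,\bSi)$ and $(\y,\bSi')$ in this class, it is NP-hard to distinguish between
\begin{equation*}
\frac{p(\y|\bSi)}{p(\y|\bSi')}\ge \exp(cp)\qquad\mbox{and}\qquad\frac{p(\y|\bSi)}{p(\y|\bSi')}\le \exp(-cp).
\end{equation*}
\end{df}

Under Definition~\ref{df:hard}, it is hard to tell which of two covariance matrices the data favor, even when the Bayes factor is exponentially large. In particular, approximating the likelihood within a factor $\exp(cp/3)$ is NP-hard.

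We use the notions of robustness of \citet{HIS25}. Let $y_{i,k}=c_{i,k}+d_{i,k}\tau$ with $\tau\to\infty$, where $d_{i,k}\ne0$ for the outlying cells $k\in\Lc(i)$ and $d_{i,k}=0$ for the other cells $k\in\Kc(i)$. The model is {\it likelihood robust} if $p(\y_i|\bbe,\bSi)/C_i(\tau)\to p(\y_{i,\Kc(i)}|\bbe,\bSi)$ for some $C_i(\tau)>0$ that is free of the parameters. It is {\it posterior robust} if $p(\bbe,\bSi|\y)\to p(\bbe,\bSi|\y_\Kc)$, where $\y_\Kc$ collects the non-outlying cells. Both limits are required at each $(\bbe,\bSi)$, for each pattern of outliers and almost all values of the constants.

\subsection{The threshold}

Define
\begin{equation*}
\rho=(1-1/\ka)V(\om),\qquad \ka_c(\om)=1+\frac{1}{V(\om)-1},
\end{equation*}
with $\ka_c(\om)=\infty$ if $V(\om)\le1$. Then $\rho<1$ exactly when $\ka<\ka_c(\om)$, and $\rho>1$ exactly when $\ka>\ka_c(\om)$.

\begin{thm}\label{thm:easy}
Let $\pi$ be any mixing distribution, and assume that $\rho<1$. Then the model is tractable on $\Ic(\om,\ka)$, and the rate of the two-block sampler is at most $\rho$ for every pair in this class.
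\end{thm}

Our main theorem is the converse. It needs no smoothness or tail condition on $\pi$.

\begin{thm}\label{thm:hard}
Assume either that $\pi$ is not exactly symmetric and $\rho>1$, or that $\pi$ is exactly symmetric and $(1-1/\ka)V_0(\om)>1$. Then the model is NP-hard on $\Ic(\om,\ka)$. Moreover, unless ${\rm NP}={\rm RP}$, no polynomial-time algorithm samples from $p(\e|\y,\bSi)$ within total variation distance $1/4$ throughout this class.
\end{thm}

Here a sampler is understood to return its real output to any requested number of digits. For every $\pi$ that is not exactly symmetric, the two theorems show that the normal augmentation is optimal: no other algorithm can move the threshold, unless ${\rm NP}={\rm RP}$. When $t=\pm1$ with equal probabilities, we have $V(\om)=V_0(\om)=\om^2$, and the theorems reduce to the known threshold for the Ising model.

The idea of the proof is as follows. We have $\partial^2\log f(y|\theta)/\partial\theta^2=v(y,\theta)-1$, so $\rho>1$ means that $\log f(y|\theta)-\theta^2/\{2(\ka-1)\}$ is not concave in $\theta$ for some $y$. After a suitable linear term is added, this function has two global maximizers, and a block of cells that share one $\theta$ has two phases. Weak correlations between blocks then reward a large cut of a given graph. The linear term is not directly available, because $\e$ has mean zero. We produce it with one very large auxiliary block whose cells have a non-zero posterior mean. That block can be coupled to the others so weakly that the eigenvalues of $\bSi$ hardly change.

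\subsection{The threshold of the CSM}

\begin{thm}\label{thm:csm}
For the CSM (\ref{eq:csm}) with any $\phi\in(0,1)$ and $\ga>0$, as $\om\to\infty$,
\begin{equation*}
V(\om)=\Big\{\frac12+o(1)\Big\}\log\om,\qquad \ka_c(\om)=1+\frac{2+o(1)}{\log\om}.
\end{equation*}
Consequently, for every $\ka>1$, the CSM is NP-hard on $\Ic(\om,\ka)$ for some finite $\om$.
\end{thm}

The large variance comes from the point mass. When $\theta$ is about $\sqrt{2\log y}$ below a large value $y$, the cell is equally likely to be clean, with $e=y$, or contaminated, with $e$ near $\theta$. Thus large outliers drop out of the likelihood when $p$ is fixed, but they shrink the range of tractable covariance matrices when $p$ is unrestricted.

Integrating $\bSi$ out against an inverse-Wishart prior does not remove the difficulty in general. Take a pair $(\y,\bSi_0)\in\Ic(\om,\ka)$ with $\om<\infty$, and the prior with $\nu=p^3$ degrees of freedom and $\E[\bSi^{-1}]=\bSi_0^{-1}$. The normal kernel in (\ref{eq:like}) is replaced by $(1+\e^\top\bSi_0^{-1}\e/\nu)^{-(\nu+1)/2}$. Under the CSM we have $\e^\top\bSi_0^{-1}\e\le p\om^2$, so the ratio of the two kernels is $1+O(1/p)$ uniformly. An accurate sampler for the joint posterior of $(\bSi,\e)$ under all inverse-Wishart priors would therefore solve the sampling problem in Theorem~\ref{thm:hard}.

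\subsection{On the conflict between robustness and tractability}

We next determine the mixtures that are tractable for every condition number. We call $\mu$ log-concave if it is concentrated at one point or has a log-concave density.

\begin{thm}\label{thm:dich}
\begin{itemize}
\item[(i)] We have $V(\infty)\le1$ if and only if $\mu$ is log-concave. In that case the model is tractable on $\Ic(\infty,\ka)$ for every $\ka$, and the two-block sampler has rate at most $1-1/\ka$.
\item[(ii)] If $\mu$ is not log-concave, the model is NP-hard on $\Ic(\om,\ka)$ for some finite $\om$ and $\ka$.
\item[(iii)] If the model is likelihood robust for $p=2$, then $t$ takes both signs with positive probability, and $\mu$ is not log-concave.
\end{itemize}
In particular, every likelihood-robust sandwich mixture is NP-hard on some class with bounded data and bounded condition number.
\end{thm}

Two of the non-robust models examined by \citet{HIS25} fall under part (i).
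\begin{itemize}
\item[(I)] {\it Alternative $t$-distribution.} If $t>0$ and $t^{-2}\sim{\rm Ga}(\nu/2,\nu/2)$, the density of $\mu$ is proportional to $s^\nu\exp(-\nu s^2/2)$ on $s>0$. It is log-concave for every $\nu>0$.
\item[(II)] {\it One-sided log-Pareto distribution.} If $t$ has the density $2\pi_{\rm LP}(t)$ on $t>1$, the density of $\mu$ is $\ga(1-\log s)^{-1-\ga}$ on $(0,1)$. Its logarithmic derivative, $(1+\ga)/\{s(1-\log s)\}$, is decreasing, so it is log-concave.
\end{itemize}
Model (II) is super heavy-tailed and tractable, and it is not robust. Attaching a random sign to its scale makes it likelihood robust and also makes it NP-hard.

\section{A Robust Mixture with a Prescribed Threshold}\label{sec:tilt}

By Theorem~\ref{thm:dich}, the most that a robust sandwich mixture can offer is a large finite threshold. This is attainable. For $\lambda\ge0$, $A\ge1$ and $\ga>0$, define the {\it tilted log-Pareto} density by
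\begin{equation}\label{eq:tilt}
\pi_{\lambda,A}(t)\propto\frac{\exp(\lambda/t)}{|t|(A+\log|t|)^{1+\ga}},\qquad |t|>1 .
\end{equation}
It equals $\pi_{\rm LP}$ when $\lambda=0$ and $A=1$. The tilt $\lambda$ concentrates the scale near one, and so takes over the role of the point mass. The shift $A$ flattens the dip that the density of $\mu$ has at the origin.

\begin{thm}\label{thm:tilt}
The sandwich mixture with the mixing density (\ref{eq:tilt}) has the following properties.
\begin{itemize}
\item[(i)] For every $\lambda$, we have $V(\infty)\le1+(1+\ga)/A$, and hence $\ka_c(\infty)\ge1+A/(1+\ga)$.
\item[(ii)] It is likelihood robust. It is posterior robust under independent normal and inverse-Wishart priors for $\bbe$ and $\bSi$.
\item[(iii)] For fixed $A$ and $(\bbe,\bSi)$, the distribution of $\y_i$ converges to $\N_p(\bm{X}_i\bbe,\bSi)$ in total variation as $\lambda\to\infty$.
\end{itemize}
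\end{thm}

For example, take $A=(1+\ga)\ka$. By Theorem~\ref{thm:easy}, the two-block sampler then has rate at most $1-\ka^{-2}$ whenever $\I\le\bSi\le\ka\I$. This bound holds in every dimension, for any number of outliers of any size, and for every $\lambda$. The tilt is free of cost because it only translates the argument $\theta$ of $Q_{y,\theta}$.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:hard} is a worst-case statement for growing dimension. It does not say that the sampler of \citet{HIS25} is slow in their examples, where $p\le12$, or on data generated from the model. Theorems~\ref{thm:easy} and \ref{thm:tilt}(i) concern the likelihood and the latent scales given the parameters. They do not bound the mixing time of a chain that also updates $(\bbe,\bSi)$.

Two cases remain open. We have not treated the boundary $\rho=1$. For exactly symmetric $\pi$ with $V_0(\om)<V(\om)$, there is a range of $\ka$ that neither Theorem~\ref{thm:easy} nor Theorem~\ref{thm:hard} covers. Neither gap affects the location of the threshold of the CSM or the classification in Theorem~\ref{thm:dich}.

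\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}
{\LARGE\bf Supplementary Materials}
\end{center}

Section~\ref{sm:pre} lists the results that we quote and proves two lemmas. Sections~\ref{sm:1}--\ref{sm:5} prove Theorems~\ref{thm:easy}--\ref{thm:tilt} in order. Symbols introduced in a proof are local to that proof.

\section{Quoted results and lemmas}\label{sm:pre}

\begin{itemize}
\item[(R1)] If $\x$ has a density proportional to $\exp(-U)$ with $\nabla^2U>0$, then $\Var G(\x)\le\E[\nabla G^\top(\nabla^2U)^{-1}\nabla G]$ for every bounded smooth $G$ \citep{BL76}.
\item[(R2)] If $m\I\le\nabla^2U\le L\I$ on $\mathbb{R}^p$ with $m>0$, and the minimizer of $U$ has been located, then $\int\exp(-U)$ can be estimated within a factor $1\pm\ep$ with probability $3/4$. The method uses $U$ and $\nabla U$, and its cost is polynomial in $p$, $L/m$ and $1/\ep$ \citep{GLL20}.
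\item[(R3)] Let $\MC(G)$ be the size of a maximum cut of a graph $G$. There is $\ep_0>0$ such that, given an integer $k_0$ and a graph $G$ with $r$ vertices and degrees at most three, it is NP-hard to distinguish $\MC(G)\ge k_0$ from $\MC(G)\le k_0-\ep_0r$ \citep{BK99}.
\item[(R4)] A weak limit of probability distributions on $\mathbb{R}$ with log-concave densities is a point mass or has a log-concave density \citep{Bo74}.
\item[(R5)] Suppose that $\pi$ has a bounded density and that $\pi(t)|t|(\log|t|)^{1+\ga}$ has a finite positive limit as $|t|\to\infty$, for some $\ga>0$. Then the model is likelihood robust with $C_i(\tau)=\prod_{k\in\Lc(i)}\pi(|y_{i,k}|)$ \citep[Theorem~1]{HIS25}.
\end{itemize}

We write $\bar e(y,\theta)$ for the mean of $Q_{y,\theta}$.

\begin{lem}\label{lem:basic}
For any $\pi$ and $y\ne0$, the following statements hold.
\begin{itemize}
\item[(a)] $0<f(y|\theta)\le(1+|\theta|)/|y|$.
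\item[(b)] The function $f$ is smooth in $(y,\theta)$, and
\begin{equation*}
\frac{\partial}{\partial\theta}\log f(y|\theta)=\bar e(y,\theta)-\theta,\qquad
\frac{\partial^2}{\partial\theta^2}\log f(y|\theta)=v(y,\theta)-1 .
\end{equation*}
\item[(c)] $|\bar e(y,0)|\le C(|y|+1/|y|)$, where $C$ depends only on $\pi$.
\item[(d)] If $\pi$ is not exactly symmetric, every open interval in $(0,\infty)$ contains a rational $y$ with $\bar e(y,0)\ne0$.
\end{itemize}
\end{lem}

\begin{proof}
We have $f(y|\theta)=\E[|s|\N(ys|\theta,1)]$. Part (a) follows from $|ys|\le|\theta|+|ys-\theta|$, since $\N(u|0,1)$ and $|u|\N(u|0,1)$ are at most one. For each $j$, the function $|s|^j\N(ys|\theta,1)$ is bounded in $s$, locally uniformly in $(y,\theta)$. We may therefore differentiate under the expectation, which gives (b).

For $|y|\le1$, we have $f(y|0)\ge f(1|0)$ and $\E[|y|s^2\N(ys|0,1)]\le1/|y|$. For $|y|\ge1$, the mean of $|s|$ under the distribution proportional to $\exp(-y^2s^2/2)\mu(ds)$ is non-increasing in $|y|$. These two facts give (c).

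Suppose that (d) fails. By continuity, $\bar e(y,0)=0$ on an interval, and there
\begin{equation*}
\E[s^2\exp(-y^2s^2/2)1\{s>0\}]=\E[s^2\exp(-y^2s^2/2)1\{s<0\}].
\end{equation*}
Both sides are Laplace transforms in the argument $y^2/2$. By the uniqueness theorem, $s$ and $-s$ have the same distribution, so $\pi$ is exactly symmetric.
\end{proof}

\begin{lem}\label{lem:absorb}
Let $W\ge0$ and $\psi$ be continuous functions on $\mathbb{R}$. Assume that $\liminf_{|u|\to\infty}W(u)/u^2>0$, that $\psi(u)\le C(1+u^2)$, and that $\psi<0$ at every zero of $W$. Then $\psi\le C'W$ for some constant $C'>0$.
\end{lem}

\begin{proof}
The set $\{\psi\ge0\}$ is closed and contains no zero of $W$. Hence $W(u)/(1+u^2)$ has a positive lower bound on it. Outside this set the inequality is trivial.
\end{proof}

\section{Proof of Theorem~\ref{thm:easy}}\label{sm:1}

Let $\bm{S}=(\bSi-\I)^{1/2}$, and write $\bth=\bm{S}\x$ with $\x\sim\N_p(\zero,\I)$. By (\ref{eq:aug}),
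\begin{equation*}
p(\y|\bSi)=(2\pi)^{-p/2}\int \exp\{-U(\x)\}d\x,\qquad U(\x)=\frac{\|\x\|^2}{2}-\sum_{k=1}^p\log f(y_k|\theta_k),
\end{equation*}
and the posterior density of $\x$ is proportional to $\exp(-U)$. Write $V=V(\om)$. Lemma~\ref{lem:basic}(b) gives
\begin{equation*}
\I-(V-1)\bm{S}^2\ \le\ \nabla^2U=\I+\bm{S}\diag\{1-v(y_k,\theta_k)\}\bm{S}\ \le\ \bSi .
\end{equation*}
The eigenvalues $a$ of $\bm{S}^2$ lie in $[0,\ka-1]$. The linear function $1-(V-1)a$ takes the values $1$ and $\ka(1-\rho)$ at the ends of this interval. Hence $(1-\rho)\I\le\nabla^2U\le\ka\I$. Gradient descent from the origin thus converges geometrically to the minimizer, and Lemma~\ref{lem:basic}(c) bounds the initial gradient. Tractability follows from (R2).

For the rate, let $\psi(\e)$ be bounded, and put $G(\x)=\E[\psi(\e)|\bth]$. All moments in this paragraph are conditional on $\y$. Since $Q_{y,\theta}$ is an exponential family in $\theta$, we have $\nabla G=\bm{S}\bm{c}$ with $\bm{c}=\Cov(\e,\psi|\bth)$. The matrix $\Cov(\e|\bth)$ is diagonal and at most $V\I$, so the Cauchy--Schwarz inequality gives $\|\bm{c}\|^2\le V\Var(\psi|\bth)$. The function $a/\{1-(V-1)a\}$ is increasing on $[0,\ka-1]$. Therefore (R1) gives
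\begin{equation*}
\Var G\le\frac{\ka-1}{\ka(1-\rho)}\,\E\|\bm{c}\|^2\le\frac{\rho}{1-\rho}\,\E[\Var(\psi|\bth)]=\frac{\rho}{1-\rho}(\Var\psi-\Var G).
\end{equation*}
Thus $\Var G\le\rho\Var\psi$. The transition operator $P\psi=\E[\,\E[\psi|\bth]\,|\,\e]$ is self-adjoint and non-negative, and $\E[\psi P\psi]=\Var G$ when $\psi$ has mean zero \citep[cf.][]{LWK94}. Bounded functions are dense, so the rate is at most $\rho$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{sm:2}

\subsection*{Overview of the proof}

We reduce from (R3). Step~1 chooses constants that depend only on $(\pi,\om,\ka)$. Step~2 turns a graph $G$ into a pair $(\y,\bSi_G)\in\Ic(\om,\ka)$. Step~3 shows that $\log p(\y|\bSi_G)$ is nearly an affine function of $\MC(G)$. Step~4 derives the two assertions. The reduction uses only finitely many fixed rational constants, so no computability assumption on $\pi$ is needed.

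\subsection*{Step 1: Choice of constants}

{\it A block with two phases.} By the assumption and the continuity of $v$, there are a rational $y_*\in(0,\om)$ and a real $\theta_*$ with $v(y_*,\theta_*)>\ka/(\ka-1)$. In the exactly symmetric case we can take $\theta_*=0$. Choose a rational $a$ with
\begin{equation*}
\frac{1}{\ka-1}<a<v(y_*,\theta_*)-1,
\end{equation*}
and put $g(u)=\log f(y_*|u)-au^2/2$. By Lemma~\ref{lem:basic}, $g''(\theta_*)>0$ and $\limsup_{|u|\to\infty}g(u)/u^2\le-a/2$.

There is $h\in\mathbb{R}$ for which $g(u)+hu$ has at least two global maximizers. Otherwise the unique maximizer $u(h)$ would be continuous and non-decreasing in $h$. It would tend to $\pm\infty$ as $h\to\pm\infty$, because $g'(u(h))=-h$. It would then equal $\theta_*$ for some $h$, which contradicts $g''(\theta_*)>0$. In the exactly symmetric case, $g$ is even and the origin is not a maximizer, so we take $h=0$. Define
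\begin{equation*}
g^*=\max_u\{g(u)+hu\},\qquad W(u)=g^*-g(u)-hu\ge0 .
\end{equation*}
Let $\alpha_1<\alpha_2$ be the smallest and largest zeros of $W$. Put $\Delta=\alpha_2-\alpha_1$, and let $d(u)$ be the distance from $u$ to $[\alpha_1,\alpha_2]$.

\medskip\noindent
{\it The auxiliary block.} If $\pi$ is not exactly symmetric, use Lemma~\ref{lem:basic}(d) to choose a rational $y_0\in(0,\om)$ with $\bar e(y_0,0)\ne0$. Otherwise put $y_0=y_*$. Let $g_0(u)=\log f(y_0|u)-a_0u^2/2$. For a sufficiently large rational $a_0\ge a$, this function is strictly concave on $[-1,1]$, and by Lemma~\ref{lem:basic}(a) it is smaller than $g_0(0)$ elsewhere. It then has a unique maximizer $u_0$, and we put $W_0(u)=g_0(u_0)-g_0(u)$.

If $\pi$ is not exactly symmetric, then $u_0\ne0$, because $g_0'(0)=\bar e(y_0,0)\ne0$. If it is exactly symmetric, then $h=0$. In both cases, $|bu_0-h|$ can be made arbitrarily small with a rational $b$.

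\medskip\noindent
{\it The couplings.} Put $\ep=\ep_0\Delta^2/72$ and $\ep'=\ep/(1+\alpha_1^2+\alpha_2^2)$. The function $3\Delta d(u)+3d(u)^2+\ep'u^2-\ep$ is negative at the zeros of $W$. By Lemma~\ref{lem:absorb}, we can choose a rational $\eta>0$ so small that $a-6\eta>1/(\ka-1)$ and
\begin{equation}\label{eq:eta}
\eta\{3\Delta d(u)+3d(u)^2+\ep'u^2\}\le\ep\eta+\tfrac12W(u)\qquad\mbox{for all }u.
\end{equation}
Next, choose a rational $b$ with
\begin{equation}\label{eq:b}
\frac{(bu_0-h)^2}{4\ep'\eta}<\ep\eta .
\end{equation}
By Lemma~\ref{lem:absorb} again, we can choose a positive integer $K$ so large that
\begin{equation}\label{eq:K}
\frac{(bu-h)^2}{4\ep'\eta}\le\ep\eta+\tfrac12KW_0(u)\quad\mbox{for all }u,\qquad
a-6\eta-\frac{|b|}{\sqrt K}\ge\frac{1}{\ka-1}.
\end{equation}
One more constant, an integer $M\ge2$, is chosen in Step~3.

\subsection*{Step 2: The instance}

Let $G$ have the vertices $1,\dots,r$, the edge set $E$, and degrees at most three. For $\x=(x_0,x_1,\dots,x_r)^\top$, define the symmetric matrix $\bm{H}$ by
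\begin{equation*}
\x^\top\bm{H}\x=a_0Krx_0^2+a\sum_{j=1}^rx_j^2-\eta\sum_{\{j,l\}\in E}(x_j-x_l)^2-2bx_0\sum_{j=1}^rx_j ,
\end{equation*}
and let $\bm{D}=\diag(Kr,1,\dots,1)$. We have
\begin{equation*}
\sum_{\{j,l\}\in E}(x_j-x_l)^2\le6\sum_{j=1}^rx_j^2,\qquad
2\Big|x_0\sum_{j=1}^rx_j\Big|\le\frac{\x^\top\bm{D}\x}{\sqrt K}.
\end{equation*}
Together with (\ref{eq:K}), these inequalities give
\begin{equation}\label{eq:H}
\frac{1}{\ka-1}\bm{D}\le\bm{H}\le(a_0+|b|)\bm{D}.
\end{equation}

Let $p=(K+1)Mr$. Let $\bm{B}$ be the $p\times(r+1)$ matrix such that $\bm{B}\x$ consists of $KMr$ copies of $x_0$, followed by $M$ copies of each of $x_1,\dots,x_r$. Then $\bm{B}^\top\bm{B}=M\bm{D}$. Let $\y$ have the value $y_0$ in its first $KMr$ cells and the value $y_*$ in the others, and define
\begin{equation*}
\bSi_G=\I+\bm{B}(M\bm{H})^{-1}\bm{B}^\top .
\end{equation*}
By (\ref{eq:H}),
\begin{equation*}
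\bm{O}\le\bSi_G-\I\le(\ka-1)\bm{B}(\bm{B}^\top\bm{B})^{-1}\bm{B}^\top\le(\ka-1)\I .
\end{equation*}
Hence $(\y,\bSi_G)\in\Ic(\om,\ka)$. This pair is rational and can be computed in time polynomial in $r$. The vector $\y$ depends on $G$ only through $r$.

In (\ref{eq:aug}) we may take $\bth=\bm{B}\x$ with $\x\sim\N_{r+1}(\zero,(M\bm{H})^{-1})$. Writing $c_0=g^*+Kg_0(u_0)$, we obtain
\begin{equation}\label{eq:Z}
p(\y|\bSi_G)=\det\Big(\frac{M\bm{H}}{2\pi}\Big)^{1/2}\exp(Mrc_0)\int\exp\{MF(\x)\}d\x,
\end{equation}
where
\begin{equation*}
F(\x)=\frac{\eta}{2}\sum_{\{j,l\}\in E}(x_j-x_l)^2+\sum_{j=1}^r\big\{(bx_0-h)x_j-W(x_j)-KW_0(x_0)\big\}.
\end{equation*}
The posterior density of $\x$ is proportional to $\exp(MF)$.

\subsection*{Step 3: Evaluation of the likelihood}

{\it Upper bound.} Let $\cut(\x)$ be the largest size of a cut defined by a set of the form $\{j\ge1:x_j\le u\}$, $u\in\mathbb{R}$. Let $\bar x_j$ be the point of $[\alpha_1,\alpha_2]$ nearest to $x_j$. If $u$ is uniform on $[\alpha_1,\alpha_2]$, the edge $\{j,l\}$ is cut with probability $|\bar x_j-\bar x_l|/\Delta$, which is at least $(\bar x_j-\bar x_l)^2/\Delta^2$. Hence
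\begin{equation*}
\sum_{\{j,l\}\in E}(\bar x_j-\bar x_l)^2\le\Delta^2\cut(\x).
\end{equation*}
We also have
\begin{align}
(x_j-x_l)^2&\le(\bar x_j-\bar x_l)^2+2\Delta\{d(x_j)+d(x_l)\}+2\{d(x_j)^2+d(x_l)^2\},\nonumber\\
|(bx_0-h)x_j|&\le\ep'\eta x_j^2+\frac{(bx_0-h)^2}{4\ep'\eta}.\label{eq:young}
\end{align}
Since each vertex lies on at most three edges, (\ref{eq:eta}) and (\ref{eq:K}) give
\begin{equation*}
F(\x)\le\frac{\eta\Delta^2}{2}\cut(\x)+2\ep\eta r-\frac12\sum_{j=1}^rW(x_j)-\frac12KrW_0(x_0).
\end{equation*}
Let $C_1$ be the larger of the finite integrals $\int\exp(-W/2)$ and $\int\exp(-W_0/2)$. For every real $z$, it follows that
\begin{equation}\label{eq:upper}
\int_{\cut(\x)\le z}\exp\{MF(\x)\}d\x\le C_1^{r+1}\exp\Big\{M\Big(\frac{\eta\Delta^2}{2}z+2\ep\eta r\Big)\Big\}.
\end{equation}
With $z=\MC(G)$, this bounds the whole integral.

\medskip\noindent
{\it Lower bound.} Define $\x^*$ by setting $x_0^*=u_0$, and $x_j^*=\alpha_1$ or $\alpha_2$ according to the side of a maximum cut on which $j$ lies. By (\ref{eq:b}) and (\ref{eq:young}), $|(bu_0-h)x_j^*|\le2\ep\eta$. Thus $F(\x^*)\ge\eta\Delta^2\MC(G)/2-2\ep\eta r$.

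The function $F$ is a sum of at most $5r/2$ terms, each of which is one of two fixed continuous functions of two coordinates. Hence there is $\delta>0$, independent of $G$ and $M$, such that $F\ge F(\x^*)-\ep\eta r$ on the cube of side $\delta$ centered at $\x^*$. Therefore
\begin{equation}\label{eq:lower}
\int\exp\{MF(\x)\}d\x\ge\delta^{r+1}\exp\Big\{M\Big(\frac{\eta\Delta^2}{2}\MC(G)-3\ep\eta r\Big)\Big\}.
\end{equation}

\medskip\noindent
{\it Choice of $M$.} By (\ref{eq:H}), $|\log\det(M\bm{H}/2\pi)|\le C_2r\log M$ for a constant $C_2$ independent of $G$ and $M$. Fix $M$ so large that
\begin{equation}\label{eq:M}
2|\log C_1|+2|\log\delta|+C_2\log M\le M\ep\eta .
\end{equation}
Since $r+1\le2r$, we conclude from (\ref{eq:Z}), (\ref{eq:upper}) and (\ref{eq:lower}) that
\begin{equation}\label{eq:main}
\Big|\log p(\y|\bSi_G)-Mrc_0-\frac{M\eta\Delta^2}{2}\MC(G)\Big|\le4M\ep\eta r .
\end{equation}

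\subsection*{Step 4: Conclusion}

Let $(G,k_0)$ be an instance of (R3). We may assume that $r$ is large and that $\ep_0r\le k_0\le3r/2$, since the other instances are easy. Put $k_1=\lfloor k_0-\ep_0r/2\rfloor$. For large $r$, there is a 3-regular bipartite graph on $2\lfloor r/2\rfloor$ of the vertices, and it has at least $k_1$ edges. Deleting edges gives a bipartite graph $G'$ on $r$ vertices with exactly $k_1$ edges, so that $\MC(G')=k_1$.

The difference $\MC(G)-\MC(G')$ is at least $\ep_0r/4$ in the first case of (R3), and at most $-\ep_0r/4$ in the second. Since $(\Delta^2/2)(\ep_0/4)=9\ep$, it follows from (\ref{eq:main}) that
\begin{equation*}
\log\frac{p(\y|\bSi_G)}{p(\y|\bSi_{G'})}\ge M\ep\eta r\qquad\mbox{or}\qquad
\log\frac{p(\y|\bSi_G)}{p(\y|\bSi_{G'})}\le-M\ep\eta r,
\end{equation*}
respectively. This is Definition~\ref{df:hard} with $c=\ep\eta/(K+1)$.

For the assertion on sampling, note that $\Delta^2\ep_0/2=36\ep$. By (\ref{eq:upper}), (\ref{eq:lower}) and (\ref{eq:M}),
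\begin{equation*}
\mathbb{P}\big[\cut(\x)\le\MC(G)-\ep_0r\,\big|\,\y\big]\le\exp(-30M\ep\eta r).
\end{equation*}
Suppose that a polynomial-time sampler for $\e$ exists. Given $(\e,\y)$, the vector $\x$ is normal with precision $M(\bm{H}+\bm{D})$ and mean $\{M(\bm{H}+\bm{D})\}^{-1}\bm{B}^\top\e$. We can therefore draw $\x$ within total variation distance $1/4$ of its posterior, and find a cut of size $\cut(\x)$ by sorting. The conditional precision is polynomially bounded, so polynomially many digits determine the order of the $x_j$ with probability $1-o(1)$.

If $\MC(G)\ge k_0$, this procedure finds a cut larger than $k_0-\ep_0r$ with probability at least $3/4-o(1)$. In the second case of (R3), no such cut exists. Hence ${\rm NP}={\rm RP}$. \qed

\section{Proof of Theorem~\ref{thm:csm}}\label{sm:3}

Let $y>0$, and put $w(e)=\{1+\log(y/|e|)\}^{-1-\ga}1\{|e|<y\}$. Before normalization, $Q_{y,\theta}$ is the sum of an atom and a continuous part,
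\begin{equation*}
(1-\phi)\N(y|\theta,1)\,\delta_{\{y\}}(de)+\frac{\phi\ga}{2y}\,w(e)\N(e|\theta,1)\,de .
\end{equation*}
In particular, $v(y,\theta)\le y^2$. It is therefore enough to show that $\sup_\theta v(y,\theta)=\{1/2+o(1)\}\log y$ as $y\to\infty$. Write $D=y-\theta$. Constants $C$ depend only on $(\phi,\ga)$.

\medskip\noindent
{\it Lower bound.} For large $y$, choose $D>0$ so that $(1-\phi)\N(D|0,1)=\phi\ga/(2y)$. Then $D^2/\log y\to2$. We have $w\le1$, and $w(\theta+u)\to1$ for each fixed $u$. By dominated convergence, the probability of the atom tends to $1/2$, and under the continuous part $e-\theta$ tends in distribution to $\N(0,1)$. Hence $(e-\theta)/D$ tends in distribution to a Bernoulli variable with mean $1/2$. The variance is lower semicontinuous under weak convergence, so
\begin{equation*}
v(y,\theta)\ge\{1/4+o(1)\}D^2=\{1/2+o(1)\}\log y .
\end{equation*}

\noindent
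{\it Upper bound.} Let $y\ge2$, and suppose first that $|\theta|\le y$. The set $\{1\le|e|\le y\}$ contains an interval of length one whose points are within distance two of $\theta$. For $e'$ in the interior of this interval and $0<|e|<y$, we have $|e|/|e'|\le3+|e-\theta|$. Therefore
\begin{equation*}
\frac{w(e)}{w(e')}\le\{1+\log(3+|e-\theta|)\}^{1+\ga},\qquad w(e')\ge(1+\log y)^{-1-\ga}.
\end{equation*}
The first inequality shows that $\E[(e-\theta)^2]\le C$ under the normalized continuous part. The second shows that the probability $q$ of the atom satisfies
\begin{equation}\label{eq:atom}
q\le Cy(1+\log y)^{1+\ga}\exp(-D^2/2).
\end{equation}
The formula for the variance of a mixture then gives $v(y,\theta)\le C+q(1-q)(D+C)^2$.

Fix $\ep>0$. If $D^2\le(2+\ep)\log y$, we use $q(1-q)\le1/4$ and obtain $v(y,\theta)\le\{1/2+\ep/4+o(1)\}\log y$. If $D^2>(2+\ep)\log y$, then (\ref{eq:atom}) bounds $v(y,\theta)$ by a constant that depends only on $(\phi,\ga,\ep)$.

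It remains to treat $|\theta|>y$. The family $Q_{y,\theta}$ is supported on $[-y,y]$ and is stochastically increasing in $\theta$. For $\theta>y$, the variance is thus at most the mean of $(y-e)^2$ under $Q_{y,y}$, which is at most $C$. For $\theta<-y$, it is at most the mean of $(y+e)^2$ under $Q_{y,-y}$. This is at most $C+4y^2q$, which is bounded by (\ref{eq:atom}) with $D=2y$.

This proves the formula for $V(\om)$. The last assertion follows from Theorem~\ref{thm:hard}, because (\ref{eq:csm}) is not exactly symmetric. \qed

\section{Proof of Theorem~\ref{thm:dich}}\label{sm:4}

{\it Part (i).} By Lemma~\ref{lem:basic}(b), $V(\infty)\le1$ if and only if $f(y|\cdot)$ is log-concave for every $y>0$. Observe that
\begin{equation}\label{eq:smooth}
yf(y|yu)=\int\N(u|s,y^{-2})\,\mu(ds).
\end{equation}
If $\mu$ is log-concave, so is (\ref{eq:smooth}) as a function of $u$, because convolution preserves log-concavity.

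Conversely, suppose that (\ref{eq:smooth}) is log-concave for all $y>0$. As $y\to\infty$, the measures with these densities converge vaguely to $\mu$. Restrict them to an interval $[-R,R]$ that has positive $\mu$-measure and whose endpoints are not atoms, and normalize. By (R4), the restriction of $\mu$ to $[-R,R]$ is log-concave. Letting $R\to\infty$ shows that $\mu$ is log-concave. The other claims follow from Theorem~\ref{thm:easy}.

\medskip\noindent
{\it Part (ii).} By part (i), $V(\om)>1$ for some finite $\om$. If $\pi$ is not exactly symmetric, Theorem~\ref{thm:hard} applies for large $\ka$. If it is exactly symmetric, write $f(y)=f(y|0)$, which is a probability density. Since $\bar e(y,0)=0$, differentiation gives $yf'(y)=-v(y,0)f(y)$. If $V_0(\infty)\le1$, then $yf(y)$ would be non-decreasing on $(0,\infty)$, and $f$ would not be integrable. Hence $V_0(\om)>1$ for some finite $\om$, and Theorem~\ref{thm:hard} applies again.

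\medskip\noindent
{\it Part (iii).} The following argument extends the one-sided example in Section~3.3 of \citet{HIS25} to all mixing distributions. Suppose that the model is likelihood robust and that $t$ has a constant sign. Replacing $t$ by $-t$ does not change the model, so we may assume $t>0$. Let $p=2$ and $\bbe=\zero$. Choose the constants so that $y_1\to+\infty$, $y_2>0$ is fixed, and the limit in the definition holds for all rational $\bSi$.

Applying this limit to $\bSi=\I$ shows that we may take $C(\tau)=f(y_1)$. Applying it to $\bSi=\diag(\sigma^2,1)$ with rational $\sigma\in(0,1)$ then gives
\begin{equation*}
\int\exp\{-(\sigma^{-2}-1)e^2/2\}\,Q_{y_1,0}(de)=\frac{f(y_1/\sigma)}{f(y_1)}\to\sigma .
\end{equation*}
Thus the Laplace transform of $e^2$ converges to that of $\chi_1^2$ on a dense set of positive arguments, and by monotonicity on all of them. Since $e>0$, the distribution $Q_{y_1,0}$ converges weakly to that of $|Z|$ with $Z\sim\N(0,1)$.

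Let $\bSi_\pm$ have unit variances and correlation $\pm1/2$. Then
\begin{align*}
\frac{p(\y|\bSi_+)-p(\y|\bSi_-)}{f(y_1)}&=\int\psi(e)\,Q_{y_1,0}(de),\\
\psi(e)&=\int\big\{\N(y_2s|e/2,3/4)-\N(y_2s|-e/2,3/4)\big\}\,\mu(ds).
\end{align*}
The function $\psi$ is continuous, and it is positive for $e>0$ because $y_2s>0$. By Fatou's lemma, the lower limit of the right-hand side of the first line is at least $\E[\psi(|Z|)]>0$. By likelihood robustness, the left-hand side tends to $f(y_2)-f(y_2)=0$. This contradiction shows that $t$ takes both signs.

A log-concave measure that charges both half-lines has a density bounded away from zero near the origin. For $\mu$ this is impossible, since $\int|s|^{-1}\mu(ds)=1$. Hence $\mu$ is not log-concave. \qed

\section{Proof of Theorem~\ref{thm:tilt}}\label{sm:5}

Under (\ref{eq:tilt}), the measure $\mu$ has a density $m(s)\propto\exp(\lambda s)\{A+\log(1/|s|)\}^{-1-\ga}$ on $(-1,1)$.

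\medskip\noindent
{\it Part (i).} Fix $y>0$ and $\theta$, and put $\theta'=\theta+\lambda/y$. The density of $Q_{y,\theta}$ on $[-y,y]$ is
\begin{equation*}
q(e)\propto w(e)\N(e|\theta',1),\qquad w(e)=\{A+\log(y/|e|)\}^{-1-\ga},\qquad w(0)=0 .
\end{equation*}
The function $w$ is even and continuous, and it is smooth and monotone on each side of the origin. It is therefore absolutely continuous, with
\begin{equation*}
\frac{w'(e)}{w(e)}=\frac{\zeta(e)}{e},\qquad 0<\zeta(e)=\frac{1+\ga}{A+\log(y/|e|)}\le\frac{1+\ga}{A}.
\end{equation*}
In particular, $\zeta(e)/e$ is integrable under $q$. Let $\bar e\in(-y,y)$ be the mean of $q$. Integrating the derivative of $(e-\bar e)q(e)$ over $[-y,y]$, we obtain
\begin{equation*}
0\le(y-\bar e)q(y)+(y+\bar e)q(-y)=1-v(y,\theta)+\E[\zeta(e)]-\bar e\,\E[\zeta(e)/e].
\end{equation*}
If $\theta'\ge0$, then $q(e)\ge q(-e)$ for $e>0$, so both $\bar e$ and $\E[\zeta(e)/e]$ are non-negative. If $\theta'\le0$, both are non-positive. Their product is non-negative in either case, and hence $v(y,\theta)\le1+(1+\ga)/A$.

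\medskip\noindent
{\it Part (ii).} Likelihood robustness follows from (R5). For posterior robustness, it is enough to dominate $\prod_i\{p(\y_i|\bbe,\bSi)/C_i(\tau)\}$ by a function that is integrable under the prior. The normalizing constants then converge by dominated convergence. Below, constants $C$ do not depend on $(\y,\bbe,\bSi)$.

Let $\bm{z}_i=\y_i-\bm{X}_i\bbe$, whose entries are non-zero for almost every $\bbe$. With $J(z,e)=m(e/z)/|z|$, equation (\ref{eq:like}) becomes
\begin{equation*}
p(\y_i|\bbe,\bSi)=\int\N_p(\e|\zero,\bSi)\prod_{k=1}^pJ(z_{i,k},e_k)\,d\e ,
\end{equation*}
where $\int J(z,e)dz=1$ and $\int J(z,e)de\le1$. Put $L(u)=\{1+\log(1+|u|)\}^{1+\ga}$ and $g(u)=1/\{(1+|u|)L(u)\}$. For $|z|\ge1$ and $0<|e|<|z|$, we have
\begin{equation*}
1+\log|z|\le\{1+\log(|z|/|e|)\}\{1+\log(1+|e|)\},
\end{equation*}
so $J(z,e)\le Cg(z)L(e)$. For $|z|<1$, the function $J(z,\cdot)$ is supported in $[-1,1]$. In both cases, for $0<\ep\le1$,
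\begin{equation}\label{eq:J}
\frac{1}{2\ep}\int_{-\ep}^{\ep}J(z,e-u)\,du\le\frac{C}{\ep}\,g(z)L(e).
\end{equation}

Take $\ep=(1+p\tr\bSi^{-1})^{-1/2}$. For $\bm{u}\in[-\ep,\ep]^p$, we have $(\e+\bm{u})^\top\bSi^{-1}(\e+\bm{u})\le2\e^\top\bSi^{-1}\e+2$, and hence $\N_p(\e|\zero,\bSi)\le C\N_p(\e+\bm{u}|\zero,2\bSi)$. Average this inequality over the vectors $\bm{u}$ supported on $\Lc(i)$, and apply (\ref{eq:J}). Note also that $g(z_{i,k})\le C(1+\|\bbe\|)^{2+\ga}g(y_{i,k})$, and that $g(y)\le C\pi_{\lambda,A}(|y|)$ for $|y|>1$. For large $\tau$, the ratio $p(\y_i|\bbe,\bSi)/C_i(\tau)$ is therefore at most
\begin{equation*}
G_i=C\Big\{\frac{(1+\|\bbe\|)^{2+\ga}}{\ep}\Big\}^p\int\N_p(\e|\zero,2\bSi)\prod_{k\in\Lc(i)}L(e_k)\prod_{k\in\Kc(i)}J(z_{i,k},e_k)\,d\e ,
\end{equation*}
which does not depend on $\tau$.

As in \citet{HIS25}, we check integrability by first integrating over the non-outlying cells. Since $\int J(z,e)dz=1$,
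\begin{equation*}
\int\prod_{i=1}^nG_i\,d\y_\Kc\le C\big\{(1+\|\bbe\|)^{2+\ga}(1+\tr\bSi^{-1})^{1/2}L(\tr\bSi)\big\}^{np}.
\end{equation*}
Under normal and inverse-Wishart priors, $\|\bbe\|$, $\tr\bSi^{-1}$ and $\log(1+\tr\bSi)$ have moments of all orders. By Tonelli's theorem, $\prod_iG_i$ is integrable under the prior for almost every $\y_\Kc$, as required.

\medskip\noindent
{\it Part (iii).} The distribution of $s=1/t$ is obtained by tilting, with the factor $\exp(\lambda s)$, a fixed distribution whose support is $[-1,1]$. Hence $t\to1$ in probability as $\lambda\to\infty$. The total variation distance between $\N_p(\zero,\bm{T}\bSi\bm{T})$ and $\N_p(\zero,\bSi)$ is bounded and tends to zero as $\bm{T}\to\I$. Its expectation therefore tends to zero, and this expectation bounds the distance in the statement. \qed

\end{document}
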